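\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{An exact firing rate model exists for the long-term dynamics of quadratic
integrate-and-fire networks with gap junctions and Gaussian heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact firing rate equations for networks of quadratic integrate-and-fire (QIF) neurons
are known when the density of input currents is Lorentzian or, more generally, rational.
Here we show that their existence does not depend on that choice. We study autonomous,
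globally coupled networks in the thermodynamic limit, with electrical and instantaneous
chemical synapses of any strength. The density may be Gaussian, or any other that is
analytic in a sector around the real axis and decays there like $|\eta|^{-\beta}$ with
$\beta>3/2$. We prove that the collective dynamics has a finite-dimensional attractor.
It attracts a class of initial states that includes all bounded voltages chosen
independently of the currents. On the attractor, the firing rate and the mean voltage are
two components of a finite system of ordinary differential equations with unique
solutions. This system is exact, although its right-hand side is only log-Lipschitz and is
not explicit. Smoothness cannot replace analyticity: with electrical synapses alone, there
are infinitely differentiable densities, uniformly close to a Lorentzian at its Hopf
bifurcation, whose attractor is infinite-dimensional. The oscillatory instabilities
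responsible for this never occur with instantaneous chemical synapses alone.
\end{abstract}
\maketitle

\section{Introduction}

Firing rate models rest on the premise that a few collective variables describe a large
population of spiking neurons~\cite{WC72}. For quadratic integrate-and-fire (QIF) neurons
with Lorentzian heterogeneity, the premise was confirmed by the derivation of exact firing
rate equations (FRE)~\cite{MPR15,LBS13}, along the lines of Ott and Antonsen~\cite{OA08}.
Building on work of Laing~\cite{Lai15}, Pietras, Devalle, Roxin, Daffertshofer and
Montbri\'o included electrical synapses without approximation~\cite{PDR19}. They obtained
two equations, and found that gap junctions produce oscillations through a Hopf
bifurcation that chemical coupling alone does not produce.

These derivations end with the residue theorem, which gives one complex equation for each
pole of the density of currents. The Gaussian density has no poles, and it has been treated
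through rational approximations of growing order~\cite{KKN21,PP22}; see
also~\cite{GTSK26,Tok26} for recent reductions of phase oscillator populations. The
difference matters most when gap junctions are present, since Lorentzian heterogeneity then
gives nonuniversal behavior~\cite{PM24}. One would therefore like to know whether finitely
many exact equations describe the network when the density is not rational.

Earlier results do not decide this. The attraction of the Lorentzian, or Ott-Antonsen,
manifold has been established in several settings~\cite{OA09,PD16,DF18,PCP23}, but for a
Gaussian density that manifold is infinite-dimensional. Center manifold reductions of the
Kuramoto model are local~\cite{DF18}. Moreover, the firing rate and the mean voltage are
unbounded observables that are fed back without delay, and instantaneous feedback causes
blow-up in other integrate-and-fire models~\cite{CCP11,DIRT15}.

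Here we prove that exact FRE exist on the attractor of the autonomous mean-field model
of~\cite{PDR19}, for all coupling strengths and all densities that are analytic and decay in
a sector. We are not aware of an earlier global, exact and finite reduction of this model
for a Gaussian density. There are three steps. First, heterogeneity bounds the firing rate,
whatever the coupling. Second, the population forgets its past input exponentially fast,
which makes the attractor finite-dimensional. Third, we construct a well-posed differential
equation for the motion on it. The third step is not automatic. The usual finite-dimensional
equations for an attractor need not have unique solutions~\cite{EFNT94}, and uniqueness was
obtained in~\cite{PRS11} under an extra hypothesis on the Assouad dimension. Our
construction needs no such hypothesis.

Section~\ref{secII} specifies the network, the densities and the initial states.
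Section~\ref{secIII} states the results on the firing rate model, which are proved in
{\it Appendices A--C}. Section~\ref{secIV} compares the two types of synapse and shows that,
with gap junctions, the reduction can fail for a smooth density; that proof is in
{\it Appendix D}. Section~\ref{secV} discusses the scope of the results.

\section{QIF networks with electrical and chemical synapses and general heterogeneity}
\label{secII}

With time in units of the membrane time constant, the neurons of~\cite{PDR19} obey
\begin{equation}
\dot V=V^2+\eta+g(v-V)+Jr ,
\label{qif}
\end{equation}
and are reset from $+\infty$ to $-\infty$. Here $g\ge0$ and $J\in\R$ are the electrical and
chemical coupling strengths, and the currents $\eta$ have density $\rho$. As
in~\cite{PDR19}, we work directly in the thermodynamic limit. If $P(V,t)$ is the density of
voltages, the firing rate and the mean voltage are
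\begin{equation}
r(t)=\lim_{V\to\infty}V^2P(V,t),\qquad v(t)=\mathrm{p.v.}\!\int VP(V,t)\,dV .
\label{rv}
\end{equation}
In the variable $U=V-g/2$, Eq.~\eqref{qif} becomes
\begin{equation}
\dot U=U^2+\eta+I(t),\qquad I=gv+Jr-g^2/4 .
\label{U}
\end{equation}
A \emph{solution} is a continuous input $I(t)$, $t\geq0$, such that the population driven by
the first equation satisfies the second for $t>0$.

\subsection{Densities of currents}

We call $\rho$ \emph{sector-analytic} if, for some $\alpha>0$ and $\beta>3/2$, it extends
holomorphically to a neighborhood of the region $|\im z|\le\alpha(1+|\re z|)$ and satisfies
$|\rho(z)|\le C(1+|z|)^{-\beta}$ in that region. Gaussian, logistic and rational densities,
and their finite mixtures, are sector-analytic.

Some results hold in a larger class. For $z$ in the upper half-plane $\HH$ put
\begin{equation}
k=(1+|z|)^{1/2},\qquad b=k^2/\im z\ge1 .
\end{equation}
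A \emph{representing measure} for $\rho$ is a complex measure $m$ on $\HH$ such that
\begin{equation}
\int kb^2\,d|m|<\infty\qquad\text{and}\qquad
\int_\R f(\eta+i0)\rho(\eta)\,d\eta=\int f\,dm
\label{rep}
\end{equation}
for all bounded holomorphic $f$ on $\HH$. For the Lorentzian $L_{\Delta,\bar\eta}$ with
center $\bar\eta$ and half-width $\Delta$, a unit mass at $\bar\eta+i\Delta$ will do. For a
sector-analytic density, Cauchy's theorem allows the choice
\begin{equation}
dm=\rho(z)\,dz\quad\text{on the hyperbola }z=\sinh(\xi+i\vartheta),\ \xi\in\R,
\qquad \vartheta=\tfrac12\arctan\alpha ,
\label{contour}
\end{equation}
which we always make. On this contour $b$ is bounded.

\subsection{Initial states}

The Lorentzian law with parameter $w\in\HH\cup\R$ has center $\re w$ and half-width $\im w$;
for real $w$ it is a point mass. An initial state is \emph{admissible} if the law of $U(0)$
given $\eta$ is the average of Lorentzian laws with parameter $w(\eta+i0)$, where
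$w:\HH\to\HH\cup\R$ is a random holomorphic function. We require $|w|\le Rk$ on the support
of $m$ for some constant $R$, and write $\E$ for the average over $w$.

Constant functions $w$ give every initial state whose voltages are independent of the
currents and are bounded or Lorentzian. This includes the fully synchronized state. In
particular, the Lorentzian ansatz is not imposed at $t=0$.

\section{The firing rate model}
\label{secIII}

\subsection{The attractor}

For $z\in\HH$ let $W(z,t)$ solve
\begin{equation}
\dot W=W^2+z+I(t),\qquad W(z,0)=w(z).
\label{ric}
\end{equation}
We show in {\it Appendix A} that the mean fields~\eqref{rv} exist and that, with
$q=g-iJ/\pi$,
\begin{equation}
v-\frac g2+i\pi r=\E\!\int W\,dm,\qquad\text{so that}\qquad
I=\frac{g^2}4+\re\Big(q\,\E\!\int W\,dm\Big).
\label{sc}
\end{equation}
If $I$ is bounded and continuous on all of $\R$, the differential equation in~\eqref{ric} has
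exactly one solution $W[I]$ that lies in $\HH$ at all times. It is holomorphic in $z$, and
its boundary values describe a population with Lorentzian voltages at each $\eta$.

Let $\A$ be the set of bounded continuous $I:\R\to\R$ that satisfy Eq.~\eqref{sc} with
$W=W[I]$, with the topology of locally uniform convergence. We denote their mean fields by
$r_I,v_I$. The network acts on $\A$ by the time shift, $(S_tI)(s)=I(t+s)$.

\begin{theorem}
\label{t1}
Let $\rho$ have a representing measure, and let $g\ge0$, $J\in\R$.

(i) Every admissible initial state has a unique solution for $t\ge0$. For $t\ge1$, $r$ and
$v$ are bounded by a constant that does not depend on the initial state.

(ii) $\A$ is compact, nonempty, and attracts these solutions uniformly: given
$\varepsilon,T>0$ there is $t_0$ such that, for every admissible initial state and every
$t\ge t_0$, some $I\in\A$ satisfies
$$|r(t+s)-r_I(s)|+|v(t+s)-v_I(s)|\le\varepsilon\qquad\text{for }|s|\le T.$$
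\end{theorem}

The reason for the bound is that an input of size $K^2$ can only concentrate the spikes
polynomially in $K$. The charge that the resulting volley sends through the gap junctions is
then of order $\log K$, which is too little to sustain that input.

\subsection{Exact firing rate equations}

Our main result is the following. Let $\omega(s)=s\log(e+1/s)$, with $\omega(0)=0$.

\begin{theorem}
\label{t2}
Let $\rho$ be sector-analytic, and let $g\ge0$, $J\in\R$.

(i) In the metric~\eqref{metric}, which induces its topology, $\A$ has upper box dimension
$\dim\A\le C_\rho(1+g+|J|)^{15}$.

(ii) There are an integer $n$, a bounded vector field $F$ on $\R^n$ with
$|F(X)-F(X')|\le C\omega(|X-X'|)$, and a homeomorphism $\Psi$ of $\A$ onto a compact subset
of $\R^n$ with the following property. The FRE
\begin{equation}
\dot X=F(X),\qquad X=(r,v,X_3,\dots,X_n),
\label{fre}
\end{equation}
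have a unique global solution through every point. For each $I\in\A$, the solution through
$\Psi(I)$ is $\Psi(S_tI)$, and its first two components are $r_I(t)$ and $v_I(t)$.
\end{theorem}

Thus one finite system reproduces, without error, all the stationary states, rhythms and
irregular motions in the attractor, together with the orbits that connect them.

\subsection{A closure in terms of Lorentzian populations}

The variables $X_3,\dots,X_n$ are abstract. A second closure has physical variables, at the
price of less regularity. For $z_j=\eta_j+i\Delta_j\in\HH$ write
$W[I](z_j,t)=v_j-g/2+i\pi r_j$. Then Eq.~\eqref{ric} reads
\begin{equation}
\dot r_j=\frac{\Delta_j}\pi+2r_jv_j-gr_j,\qquad
\dot v_j=v_j^2+\eta_j-\pi^2r_j^2+g(v-v_j)+Jr .
\label{pop}
\end{equation}
These are the equations of~\cite{PDR19} for Lorentzian populations driven by the mean fields
of the network.

\begin{theorem}
\label{t3}
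Let $\rho$ be sector-analytic, and let $g\ge0$, $J\in\R$.

(i) Let $n>\dim\A$. For almost every choice of $z_1,\dots,z_n$ in the disc
$Z=\{|z-2i|<1\}$ there is a continuous function $\Phi$ such that
$(r,v)=\Phi(r_1,v_1,\dots,r_n,v_n)$ everywhere on $\A$.

(ii) Let $h=n^{-1/2}$, $z_j=\sinh(jh+i\vartheta)$ and
$m_j=h\rho(z_j)\cosh(jh+i\vartheta)$. With $C,c>0$ independent of $n$, everywhere on $\A$,
$$\Big|v-\frac g2+i\pi r-\sum_{|j|\le n}m_j\Big(v_j-\frac g2+i\pi r_j\Big)\Big|
\le Ce^{-c\sqrt n}.$$
\end{theorem}

Part (i) closes Eqs.~\eqref{pop} exactly, but we do not claim uniqueness of solutions for
that closure. Part (ii) bounds, for all times, the error of an explicit linear closure along
true trajectories.

\section{Analysis of electrical versus chemical coupling}
\label{secIV}

\subsection{Instabilities of asynchronous states}

An asynchronous state is a constant $I_*\in\A$. It has $W=-p/2$, where
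$p=-2i\sqrt{z+I_*}$. Linearizing Eqs.~(\ref{ric},\ref{sc}), a perturbation $e^{\lambda t}$
with $\re\lambda>0$ is self-consistent when $\lambda$ is a zero of
\begin{equation}
D(\lambda)=1-\frac12\int\Big[\frac{q\,dm}{\lambda+p}
+\frac{\bar q\,d\bar m}{\lambda+\bar p}\Big].
\label{D}
\end{equation}
By Eq.~\eqref{rep}, both measures may be replaced by $\rho(\eta)d\eta$. The contrast between
the two synapses found in~\cite{PDR19} then extends beyond the Lorentzian.

\begin{proposition}
\label{p1}
Let $\rho$ have a representing measure. If $g=0$, then $D$ has at most one zero with
$\re\lambda>0$, and it is real. If $g>0$, there is $r_0=r_0(\rho,g,J)$ such that, for every
translate of $\rho$, each asynchronous state with $r>r_0$ has a nonreal zero with
$\re\lambda>0$.
\end{proposition}

\begin{pf}
For $g=0$,
$$D(\lambda)=1-\frac J\pi\int_{-I_*}^\infty
\frac{2\sqrt{\eta+I_*}}{\lambda^2+4(\eta+I_*)}\,\rho(\eta)\,d\eta .$$
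Unless it vanishes identically, the integral is nonreal for nonreal $\lambda^2$ and strictly
decreasing for $\lambda>0$. For $g>0$, absorb the translation into $I_*$. The rate tends to
infinity only if $I_*\to\infty$. In that limit dominated convergence gives
$D(2i\sqrt{I_*}+s)\to1-q/(2s)$, locally uniformly in $\re s>0$. By Hurwitz's theorem there
is a zero near $s=q/2$, and $\re q=g>0$.
\end{pf}

This concerns linear instabilities only. Chemical coupling can still sustain oscillations of
finite amplitude, for instance with bimodal heterogeneity~\cite{PP21}.

\subsection{Failure of the reduction for smooth densities}

Gap junctions can in fact make infinitely many modes unstable. This shows that the
hypothesis of Theorem~\ref{t2} cannot be weakened to smoothness.

\begin{theorem}
\label{t4}
Let $J=0$ and $g>0$, and let $L_{\Delta,\bar\eta}$ lie on the Hopf boundary
of~\cite{PDR19}, that is, $\bar\eta=4\Delta^2/g^2-g^2/16>0$. For every $\varepsilon>0$ there
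is a $C^\infty$ density $\rho$, with a representing measure and
$\sup|\rho/L_{\Delta,\bar\eta}-1|<\varepsilon$, whose attractor $\A$ contains topological
balls of every dimension. In particular, $\A$ has no continuous injection into any $\R^n$.
\end{theorem}

\section{Conclusion and discussion}
\label{secV}

The Lorentzian density is responsible for the explicit, two-dimensional form of the FRE
of~\cite{PDR19}, but not for the existence of exact FRE on the attractor. Analyticity in a
sector is enough, because it gives the population an exponentially fading memory. For merely
smooth densities, electrical coupling can keep infinitely many collective degrees of freedom
active.

The results have definite limits. We have not treated finite networks, noise, synaptic
kinetics or time-dependent drive. Equation~\eqref{fre} is exact on $\Psi(\A)$, and network
transients approach it in the sense of Theorem~\ref{t1}(ii). Its solutions outside
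$\Psi(\A)$ have no neuronal meaning, and we do not claim that $\Psi(\A)$ attracts them. The
field $F$ depends on $\rho$, $g$ and $J$ and is not given by a formula, and the bound on the
dimension is crude. It remains open whether $F$ can be chosen Lipschitz, and how few
variables suffice for the Gaussian density.

\begin{thebibliography}{99}
\bibitem{WC72} H. R. Wilson and J. D. Cowan, Biophys. J. {\bf 12}, 1 (1972).
\bibitem{MPR15} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X {\bf 5}, 021028 (2015).
\bibitem{LBS13} T. B. Luke, E. Barreto, and P. So, Neural Comput. {\bf 25}, 3207 (2013).
\bibitem{OA08} E. Ott and T. M. Antonsen, Chaos {\bf 18}, 037113 (2008).
\bibitem{Lai15} C. R. Laing, SIAM J. Appl. Dyn. Syst. {\bf 14}, 1899 (2015).
\bibitem{PDR19} B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer, and E. Montbri\'o,
Phys. Rev. E {\bf 100}, 042412 (2019), arXiv:1905.01917.
\bibitem{KKN21} V. Klinshov, S. Kirillov, and V. Nekorkin, Phys. Rev. E {\bf 103}, L040302 (2021).
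\bibitem{PP22} V. Pyragas and K. Pyragas, Phys. Rev. E {\bf 105}, 044402 (2022).
\bibitem{GTSK26} R. Gast, S. Takasu, H. Schmidt, and A. Kennedy, arXiv:2607.09516.
\bibitem{Tok26} K. Tokunaga, arXiv:2608.27436.
\bibitem{PM24} B. Pietras and E. Montbri\'o, arXiv:2409.18278.
\bibitem{OA09} E. Ott and T. M. Antonsen, Chaos {\bf 19}, 023117 (2009).
\bibitem{PD16} B. Pietras and A. Daffertshofer, Chaos {\bf 26}, 103101 (2016).
\bibitem{DF18} H. Dietert and B. Fernandez, Proc. R. Soc. A {\bf 474}, 20180467 (2018).
\bibitem{PCP23} B. Pietras, R. Cestnik, and A. Pikovsky, Phys. Rev. E {\bf 107}, 024315 (2023).
\bibitem{CCP11} M. J. C\'aceres, J. A. Carrillo, and B. Perthame, J. Math. Neurosci. {\bf 1}, 7 (2011).
\bibitem{DIRT15} F. Delarue, J. Inglis, S. Rubenthaler, and E. Tanr\'e,
Ann. Appl. Probab. {\bf 25}, 2096 (2015).
\bibitem{EFNT94} A. Eden, C. Foias, B. Nicolaenko, and R. Temam,
\emph{Exponential Attractors for Dissipative Evolution Equations} (Wiley, 1994).
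\bibitem{PRS11} E. Pinto de Moura, J. C. Robinson, and J. J. S\'anchez-Gabites,
Proc. Amer. Math. Soc. {\bf 139}, 3497 (2011).
\bibitem{PP21} V. Pyragas and K. Pyragas, arXiv:2107.03150.
\bibitem{SS99} A. M. Savchuk and A. A. Shkalikov, Math. Notes {\bf 66}, 741 (1999).
\bibitem{MP76} J. Mallet-Paret, J. Differential Equations {\bf 22}, 331 (1976).
\bibitem{FR01} P. K. Friz and J. C. Robinson, Physica D {\bf 148}, 201 (2001).
\bibitem{TW14} L. N. Trefethen and J. A. C. Weideman, SIAM Rev. {\bf 56}, 385 (2014).
\bibitem{FO96} C. Foias and E. Olson, Indiana Univ. Math. J. {\bf 45}, 603 (1996).
\bibitem{HK99} B. R. Hunt and V. Yu. Kaloshin, Nonlinearity {\bf 12}, 1263 (1999).
\bibitem{As83} P. Assouad, Bull. Soc. Math. France {\bf 111}, 429 (1983).
\bibitem{Pav} B. S. Pavlov, in \emph{Topics in Mathematical Physics}, Vols. 1 and 2
(Consultants Bureau, New York, 1967 and 1968).
\end{thebibliography}

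\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix A: Bounds, mean fields and the attractor}

We use two classical tools for Schr\"odinger operators: Weyl's identity~\eqref{weyl}, and
estimates in terms of the primitive of the potential, as in~\cite{SS99}.

Let $z\in\HH$ and let $I$ be continuous. Solutions of Eq.~\eqref{ric} have the form
$W=-\dot u/u$ with $\ddot u+(z+I)u=0$, and
\begin{equation}
\frac{d}{dt}\big(|u|^2\im W\big)=-\frac d{dt}\im(\dot u\bar u)=|u|^2\im z .
\label{weyl}
\end{equation}
Hence a solution that starts in $\HH\cup\R$ never blows up and lies in $\HH$ afterwards. We
consider only such solutions.

For $K\ge1$, call $I$ \emph{$K$-tame} on an interval if $|\int_s^tI|\le K$ for all $s,t$ in
it with $|t-s|\le1/K$. An input with $|I|\le K^2$ is $K$-tame.

\begin{lemma}
\label{l1}
There are absolute constants $h_0\in(0,1]$ and $C$ with the following property. Let
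$\kappa=Kk$ and $h\le h_0/\kappa$, and let $I$ be $K$-tame on $[t-h,t]$.

(a) If $h=h_0/\kappa$, then at time $t$
\begin{equation}
\frac k{CKb}\le\im W\le|W|\le\frac{|W|^2}{\im W}\le CK^3bk .
\label{bd}
\end{equation}

(b) If $|W(t-h)|\le\kappa$, then $|W(t)|\le C\kappa$.

(c) $\big|\int_{t-h}^tW\big|\le C+\log\big(1+\max_{[t-h,t]}|W|/\kappa\big)$.
\end{lemma}

\begin{pf}
Multiply time by $\kappa$, divide $W$ by $\kappa$, and divide $z$ and $I$ by $\kappa^2$. Then
$h\le h_0$, $|z|\le1$ and $\im z=1/(K^2b)$, and $a(s)=\int_t^sI$ satisfies $|a|\le1$. The
function $Y=W-a$ obeys $\dot Y=(Y+a)^2+z$. Thus $|\dot Y|\le3(1+|Y|^2)$, which gives (b) for
small $h_0$.

Since $\im Y\ge0$, we have $|Y+i|^2\ge1+|Y|^2$. Therefore
$$\frac d{ds}\log(Y+i)-W=\frac{(a-i)W+z}{Y+i}$$
is bounded by $3$. Integrating, and using $0<\arg(Y+i)<\pi$, gives (c).

For (a), normalize $u(t)=1$. The function $\tilde u=u\exp\int_t^sa$ solves
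$\tilde u''=2a\tilde u'-(a^2+z)\tilde u$, with $\tilde u(t)=1$ and $\tilde u'(t)=-W(t)$. So,
with $N=1+|W(t)|$,
$$\tilde u(s)=1-(s-t)W(t)+O(Nh_0^2).$$
The root mean square of the affine part over $[t-h_0,t]$ is at least $ch_0N$, with $c$
absolute. Fix $h_0$ so small that the error is less than half of this. Then
$\int_{t-h_0}^t|u|^2\ge N^2/C$, and Eq.~\eqref{weyl} gives $\im W(t)\ge N^2/(CK^2b)$. In the
original units this is $\kappa^2+|W|^2\le CK^2b\,\kappa\im W$, which implies
Eq.~\eqref{bd}.
\end{pf}

\begin{lemma}
\label{l2}
Let $W,\tilde W$ be solutions with inputs $I,\tilde I$, both satisfying Eq.~\eqref{bd} on
$[s,t]$. With $\gamma_z=k/(CK^3b^2)$, their differences obey
\begin{equation}
|\delta W(t)|\le CK^4b^2\Big[e^{-\gamma_z(t-s)}|\delta W(s)|
+\int_s^te^{-\gamma_z(t-t')}|\delta I(t')|\,dt'\Big].
\label{mem}
\end{equation}
\end{lemma}

\begin{pf}
We have $\delta\dot W=(W+\tilde W)\delta W+\delta I$. The imaginary part of
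Eq.~\eqref{ric} gives
$$\exp\Big(2\int_{t'}^t\re W\Big)=\frac{\im W(t)}{\im W(t')}
\exp\Big(-\int_{t'}^t\frac{\im z}{\im W}\Big)\le CK^4b^2e^{-\gamma_z(t-t')},$$
and likewise for $\tilde W$. Now use variation of constants.
\end{pf}

For bounded $I$ on $\R$, the two lemmas show that solutions started from $i$ at time $s$
converge as $s\to-\infty$, locally uniformly in $z$. The limit $W[I]$ is holomorphic in $z$,
depends only on the past of $I$, and is the only solution that stays in $\HH$ at all times.

\subsection*{Derivation of Eq.~\eqref{sc}}

Fix a continuous input and $t>0$. Lemma~\ref{l1}(a) gives Eq.~\eqref{bd} for some $K$ and all
$z$ and $w$. For real $\eta$ the flow of Eq.~\eqref{U} is a real M\"obius map. It sends the
Lorentzian law with parameter $w(\eta+i0)$ to the one with parameter $W(\eta+i0,t)$. For
$\im\zeta<0$ the function $1/(\zeta-W)$ is bounded and holomorphic in $z$. By
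Eq.~\eqref{rep}, the population average of $1/(\zeta-U)$ is therefore
$$\mathcal C(\zeta)=\E\!\int\frac{dm}{\zeta-W}
=\frac1\zeta+\frac1{\zeta^2}\,\E\!\int\Big(W+\frac{W^2}{\zeta-W}\Big)dm .$$
By Eq.~\eqref{bd}, $\mathcal C$ extends continuously to real $\zeta$, so $U$ has density
$\pi^{-1}\im\mathcal C$. Put $\langle W\rangle=\E\int W\,dm$. Since
$|W^2/(\zeta-W)|\le|W|^2/\im W$, dominated convergence gives
$\mathcal C=1/\zeta+(\langle W\rangle+o(1))/\zeta^2$ as $\zeta\to\infty$ in $\im\zeta\le0$.
Hence $\pi r=\im\langle W\rangle$. The truncated mean of $U$ is
$\pi^{-1}\im\int_{-T}^T(\zeta\mathcal C-1)\,d\zeta$. Moving the path to the lower
semicircle, we find that it tends to $\re\langle W\rangle$. This proves Eq.~\eqref{sc}.

\subsection*{Proof of Theorem~\ref{t1}}

\emph{A priori bound.} Let $I$ satisfy Eq.~\eqref{sc} and be $K$-tame on $[t_0,T]$. Then
Eq.~\eqref{bd} holds on $[t_0+1/K,T]$. Take a subinterval $[s,t]$ of the latter, of length
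at most $2/K$, and cut it into at most $Ck$ windows of length at most $h_0/\kappa$.
Lemma~\ref{l1}(c) gives $|\int_s^tW|\le Ck\log(2Kb)$. By Eqs.~(\ref{rep},\ref{sc}),
\begin{equation}
\Big|\int_s^tI\Big|\le\frac{g^2}{2K}+C_m|q|\log(2K).
\label{boot}
\end{equation}
The right-hand side is at most $K/2$ for all $K\ge K_*$, where
\begin{equation}
K_*=C'_m\,G\log(2G)\ge2G,\qquad G=1+g+|J| .
\label{Kstar}
\end{equation}
So $I$ is $K/2$-tame on $[t_0+1/K,T]$.

A continuous $I$ is $2^jK_*$-tame on $[t_0,T]$ for some $j$. Iterating, $I$ is $K_*$-tame on
$[t_0+1/K_*,T]$. Thus Eq.~\eqref{bd} holds with $K=K_*$ for $t\ge t_0+1$. This gives the
bound in (i). On $\A$ it gives Eq.~\eqref{bd} with $K=K_*$ at all times.

If $t_0=0$ and $K\ge R$, Lemma~\ref{l1}(b) bounds $|W|$ by $C\kappa$ on the first window
$[0,h_0/\kappa]$. Then Eq.~\eqref{boot} holds from time zero, and the iteration shows that
$I$ is $\max(K_*,R)$-tame on $[0,T]$. So $|I|\le M_R$ on $[0,T]$, with $M_R$ independent of
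$T$.

\emph{Existence and uniqueness.} Let $\mathcal F[I]$ be the right-hand side of the second
equation in~\eqref{sc}. For inputs bounded by $K^2$ with $K\ge R$, it is continuous in $t$,
and
$$|\mathcal F[I]-\mathcal F[\tilde I]|(t)\le C_K\int_0^t|I-\tilde I| .$$
This follows from Lemma~\ref{l2} and Eq.~\eqref{rep}, because on the first window
$\int(|W|+|\tilde W|)\le C$. Uniqueness follows from Gronwall's inequality. If $\mathcal F$
is clipped to $[-M_R-1,M_R+1]$, Picard iteration gives a global solution. By the a priori
bound the clipping is never reached.

\emph{Attraction.} For $t\ge1$ we have $|W|\le Ckb$ and $|\dot W|\le Ck^2b^2$. All inputs
therefore share the modulus of continuity $C\int\min(kb,k^2b^2|t-s|)\,d|m|$. Take solutions
$I_j$ and times $t_j\to\infty$. Along a subsequence, $I_j(t_j+\cdot)$ converges locally
uniformly to a bounded $I$. By Lemma~\ref{l2}, $W_j(z,t_j+t)\to W[I](z,t)$ for each $z$,
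uniformly in $w$ and locally uniformly in $t$. By dominated convergence the mean fields
converge locally uniformly, and $I\in\A$. This proves uniform attraction and $\A\neq\emptyset$.
The same argument, applied to sequences in $\A$, shows that $\A$ is compact and that $r_I,v_I$
depend continuously on $I$. \hfill$\square$

\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
\section*{Appendix B: The dimension of the attractor}

Let $\rho$ be sector-analytic. Then $b$ is bounded on the contour~\eqref{contour} and on $Z$.
Fix $\gamma=1/(C_\rho K_*^3)\le1$ such that $\gamma_z\ge2\gamma$ on both sets, and define
\begin{equation}
d(I,\tilde I)=\int_{-\infty}^0e^{\gamma s}|I(s)-\tilde I(s)|\,ds .
\label{metric}
\end{equation}
For $I,\tilde I\in\A$ put $d(t)=d(S_tI,S_t\tilde I)$ and
$d_2(t)=\int_{-\infty}^te^{-2\gamma(t-s)}|\delta I(s)|\,ds\le d(t)$. Lemma~\ref{l2} gives
$|\delta W|\le CK_*^4d_2$ on both sets. Hence $|\delta I|\le CK_*^5d_2$ and
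$|\delta\dot W|\le CK_*^7k\,d_2$. Comparison with the solution $i\sqrt z$ for zero input
shows that $W-i\sqrt z$ is bounded, so $\dot W=O(k)$. We may therefore differentiate
Eq.~\eqref{sc} in time, and obtain
\begin{equation}
|\delta r|+|\delta v|+|\delta I|+|\delta\dot r|+|\delta\dot v|+|\delta\dot I|
\le\Lambda d_2(t)\le\Lambda d(t),\qquad\Lambda=C_\rho K_*^8\ge1 .
\label{lip}
\end{equation}
Since $\dot d=-\gamma d+|\delta I|$, it follows that
\begin{equation}
d(S_tI,S_t\tilde I)\le e^{\Lambda|t|}d(I,\tilde I),\qquad t\in\R .
\label{flow}
\end{equation}
In particular $d$ is a metric on $\A$. It is continuous and $\A$ is compact, so it induces
the topology of $\A$.

\subsection*{Proof of Theorem~\ref{t2}(i)}

We use a covering argument of the kind introduced in~\cite{MP76}. Let a subset of $\A$ have
diameter at most $\epsilon$. Split it, according to the value of $I(0)$, into
$N=\lceil8\Lambda/\gamma\rceil$ parts on which $|\delta I(0)|\le\gamma\epsilon/8$. Put
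$\tau=\gamma/(16\Lambda)$. For two elements of one part and $0\le t\le\tau$,
Eqs.~(\ref{lip},\ref{flow}) give $d(t)\le2\epsilon$ and $|\delta I(t)|\le\gamma\epsilon/4$.
Therefore
$$d(\tau)\le\epsilon\big[e^{-\gamma\tau}+\tfrac14(1-e^{-\gamma\tau})\big]
\le\epsilon\,e^{-\gamma\tau/2}.$$
Since $S_\tau\A=\A$, induction covers $\A$ by $N^j$ sets of diameter at most
$e^{-j\gamma\tau/2}\operatorname{diam}\A$. So
$\dim\A\le32\Lambda\gamma^{-2}\log N\le C_\rho K_*^{14}\log K_*$, and Eq.~\eqref{Kstar} gives
the claim. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t3}}

Part (i) adapts an argument of Friz and Robinson~\cite{FR01}. The map
$I\mapsto W[I](\cdot,0)$ from $\A$ to the bounded holomorphic functions on $Z$ is Lipschitz.
So the set $\mathcal B$ of nonzero differences of its values has box dimension at most
$2\dim\A$. Call $\mathbf z\in Z^n$ bad if some $f\in\mathcal B$ vanishes at all the $z_j$.

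For $\ell\in\mathbb N^n$, consider the pairs $(f,\mathbf z)$ such that $f\in\mathcal B$ has a
zero of order exactly $\ell_j\geq1$ at each $z_j$. Then $z_j$ is a simple zero of
$f^{(\ell_j-1)}$. By Cauchy's estimates, near any such pair $\mathbf z$ is a Lipschitz
function of $f$. By separability, the bad set is a countable union of Lipschitz images of
subsets of $\mathcal B$. Its Hausdorff dimension is less than $2n$, so it is null.

If $\mathbf z$ is not bad, the values $W[I](z_j,0)$ determine $W[I](\cdot,0)$ on $Z$. They
then determine it on $\HH$, and so determine $(r,v)$. The dependence is continuous because
$\A$ is compact, and Tietze's theorem extends it to a function $\Phi$.

For (ii), the integrand $W\rho\,dz/d\xi$ of Eq.~\eqref{sc} is holomorphic in
$|\im\xi|<\vartheta/2$. By Eq.~\eqref{bd} it is bounded there by
$Ce^{-(\beta-3/2)|\xi|}$, uniformly on $\A$. For such a function the trapezoidal rule with
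step $h\leq1$ has error at most $Ce^{-\pi\vartheta/h}$~\cite{TW14}. The terms with $|j|>n$
contribute at most $Ce^{-(\beta-3/2)nh}$. \hfill$\square$

\setcounter{equation}{0}
\renewcommand{\theequation}{C\arabic{equation}}
\section*{Appendix C: Construction of the firing rate equations}

We prove Theorem~\ref{t2}(ii). Points of $\A$ are now written $x,y$. We regard $r,v,I$ as
functions on $\A$ by evaluation at time zero, and a dot denotes the derivative along the
flow. The difference of a quantity at $x$ and $x'$ is denoted by $\delta$, and a prime on
$A,\xi,t,y$ refers to $x'$. Constants may depend on $\rho,g,J$.

The new variables record the state each time the orbit crosses a section. Each record is
gradually magnified at small scales, held, and then shrunk and erased. Magnification costs
only a logarithm. While one record is being written or erased, another is magnified enough to
control that process.

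\subsection*{1. Speed and clocks}

The speed of the flow is
$$\sigma(I)=\lim_{t\to0}\frac{d(S_tI,I)}{|t|}=\int_{-\infty}^0e^{\gamma s}|\dot I(s)|\,ds .$$
By Eq.~\eqref{lip} and Fubini's theorem,
$|\delta\sigma|\le\Lambda\int_{-\infty}^0e^{\gamma s}d_2(s)\,ds\le\Lambda d/\gamma$. Also
$\dot\sigma=-\gamma\sigma+|\dot I|$. So $\sigma$ and $\dot\sigma$ are Lipschitz, and
$\max(\dot I,-\dot I,-\dot\sigma)\ge\gamma\sigma/2$.

Multiply $d$, and with it $\sigma$, by a constant so that both are at most one. Suitable
multiples of $I$, $-I$ and $-\sigma$ are then three \emph{clocks} $f$: each $f$ and $\dot f$
is Lipschitz, and at every point some clock has $\dot f\ge\sigma$. By Eq.~\eqref{flow}, for
$|t|\le1$,
\begin{equation}
\sigma(S_tx)\asymp\sigma(x),\qquad d(S_tx,x)\le C|t|\sigma(x).
\label{speed}
\end{equation}
Thus $\sigma$ vanishes exactly at the equilibria, and $|\dot f|,|\dot r|,|\dot v|\le C\sigma$.

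\subsection*{2. Two embeddings}

There are $Q\ge1$ and a Lipschitz map $H:\A\to[0,1]^\ell$ with
\begin{equation}
|H(x)-H(x')|\ge c\,d(x,x')^Q .
\label{holder}
\end{equation}
This is known~\cite{FO96,HK99}, and we include a proof. Take an integer $D_0>\dim\A$ and
$2^{-j}$-dense sets $\{x_{j,i}\}$ with $N_j\le C2^{jD_0}$ points. Put $Q=D_0+3$, take
$\ell>2D_0Q$, and let
$$H(x)=\sum_{j\ge1}2^{-j}N_j^{-1}\sum_i\zeta_{j,i}\,d(x,x_{j,i}),$$
with $\zeta_{j,i}$ independent and uniform in $[0,1]^\ell$. Each component is $1$-Lipschitz.
If $d(x,x')\ge4\cdot2^{-j}$, some $\zeta_{j,i}$ enters $\delta H$ with a coefficient of size
at least $c2^{-j(D_0+2)}$. So $|\delta H|_\infty\le3\cdot2^{-Qj}$ has probability at most
$C2^{-j\ell}$. The $2^{-Qj}$-dense set contains at most $C2^{2D_0Qj}$ pairs. By the
Borel-Cantelli lemma, almost surely, for all large $j$, $d(x,x')\ge6\cdot2^{-j}$ implies
$|\delta H|\ge2^{-Qj}$. This gives Eq.~\eqref{holder}.

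Put $\theta_0=1/(2Q+2)$. For $\theta_0\le\theta\le1/2$ we use a version of Assouad's
snowflake embedding~\cite{As83} with a variable exponent. For $u\in[0,1]$ let
$$E_\theta(u)=\sum_{j\ge0}2^{-j\theta}e^{i2^ju}\,\mathbf e_{j\bmod N}\in\mathbb C^N,$$
where the $\mathbf e_j$ are the basis vectors. For $u\in[0,1]^\ell$ apply this to each
coordinate. If $N$ is large enough, then
\begin{equation}
|\delta E_\theta|\asymp|\delta u|^\theta,\qquad
|\delta\,\partial_\theta E_\theta|\le C\omega(|\delta u|^\theta),\qquad
|E_\theta|+|\partial_\theta E_\theta|+|\partial_\theta^2E_\theta|\le C .
\label{snow}
\end{equation}
The upper bounds follow from $|\delta e^{i2^ju}|\le\min(2,2^j|\delta u|)$. For the lower
bound choose $j$ with $1\le2^j|\delta u|<2$. That term has size at least
$0.9\cdot2^{-j\theta}$. For large $N$, the other terms in the same coordinate sum to at most
$C2^{-j\theta}(2^{-N\theta_0}+2^{-N/2})$.

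\subsection*{3. Tubes}

For a clock $f$ and $j\ge0$ put $\epsilon_j=2^{-j}$ and
$$a_{f,j}=\big[\min(\dot f-\epsilon_j/4,\ 2\epsilon_j-\sigma)\big]_+ .$$
These weights are uniformly Lipschitz, and $\sigma\asymp\epsilon_j$ where $a_{f,j}>0$. By
Eq.~\eqref{speed} we can fix $0<h\le1/2$, independent of $j$, such that $\dot f$ and $\sigma$
change by at most $\epsilon_j/8$ along $S_tx$, $|t|\le2h$, whenever
$\sigma(x)\le2\epsilon_j$. For $l\in\mathbb Z$ define the tube
$$T_{f,j,l}=\{S_ty:\ |t|<h,\ a_{f,j}(y)>0,\ f(y)=lh\epsilon_j/16\}.$$
Since $\dot f\ge\epsilon_j/8$ on $S_ty$ for $|t|\le2h$, each point of a tube has unique
coordinates $(t,y)$.

Every $x$ with $\sigma(x)>0$ lies in the \emph{core} of some tube, by which we mean
\begin{equation}
|t|\le h/4,\qquad a_{f,j}(y)\ge\sigma(x)/8 .
\label{core}
\end{equation}
Indeed, choose $j$ with $\epsilon_j/2\le\sigma(x)\le\epsilon_j$ and $f$ with
$\dot f(x)\ge\sigma(x)$. Within time $h/4$ of $x$ we have $a_{f,j}\ge\epsilon_j/8$ and
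$\dot f\ge3\epsilon_j/8$, so the orbit crosses one of the levels.

On $T_{f,j,l}$ we have $\sigma\asymp\epsilon_j$ and
$|f-lh\epsilon_j/16|\le Ch\epsilon_j$. Hence there is an integer $M$ such that distinct tubes
with the same $f$, and the same $j$ and $l$ modulo $M$, are disjoint. This divides the tubes
into $3M^2$ \emph{colors}.

\subsection*{4. The variables}

Choose a smooth $\theta:\R\to[\theta_0,1/2]$ equal to $\theta_0$ for $|t|\le h/4$ and to
$1/2$ for $|t|\ge h/2$. Choose a smooth $\chi:\R\to[0,1]$ equal to one for $|t|\le h/2$ and
supported in $|t|<h$. For each color define a function $\psi$. At a point $x=S_ty$ of a tube
of that color, with $a=a_{f,j}(y)$, set
\begin{equation}
\psi=A\xi,\qquad A=\chi(t)\,a^{\theta(t)},\qquad \xi=\big(1,\,t,\,E_{\theta(t)}(H(y))\big).
\end{equation}
Elsewhere set $\psi=0$ and $A=0$. Along an orbit in a tube, $y$ is constant and $\dot t=1$.
Moreover $\chi=1$ where $\dot\theta\ne0$, and $\theta=1/2$ where $\dot\chi\ne0$. Hence
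$\dot\psi=\mathcal G+\mathcal R$, with
\begin{equation}
\mathcal G=\frac{\dot\theta}{\theta}\,(A\log A)\,\xi+A\dot\xi,\qquad
\mathcal R=\dot\chi(t)\,a^{1/2}\big(1,\,t,\,E_{1/2}(H(y))\big).
\end{equation}

We first show that $\mathcal G$ is a log-Lipschitz function of $\psi$:
\begin{equation}
|\delta\mathcal G|\le C\omega(|\delta\psi|).
\label{G}
\end{equation}
The first component of $\psi$ is $A$, so $|\delta A|\le|\delta\psi|$. If $A'=0$, then
Eq.~\eqref{G} follows from $|\mathcal G|\le C\omega(A)$, and similarly if $A=0$. Otherwise
both points lie in tubes of this color, possibly different ones. The identity
$A\,\delta\xi=\delta\psi-\xi'\delta A$ and Eq.~\eqref{snow} give
\begin{equation}
A|\delta\xi|\le C|\delta\psi|,\qquad
|\delta t|+|H(y)-H(y')|^{\theta(t)}\le C|\delta\xi| .
\label{low}
\end{equation}
Since $\dot\xi=(0,1,\dot\theta\,\partial_\theta E_\theta)$, Eq.~\eqref{snow} now yields
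$|\delta\dot\xi|\le C\omega(|\delta\xi|)$. As $A$ is bounded, we have
$A\omega(s)\le C\omega(As)$ and $|\delta(A\log A)|\le C\omega(|\delta A|)$. This proves
Eq.~\eqref{G}.

Next we show that, for $|\tau|\le2h$,
\begin{equation}
|\mathcal R|\le C\sigma^{1/2},\qquad
|\mathcal R(S_\tau x)-\mathcal R(x)|\le C|\tau|\sigma(x)^{1/2},\qquad
|\delta\mathcal R|\le Cd(x,x')^{1/2}.
\label{Rr}
\end{equation}
The first two bounds hold because $a\le C\sigma$. Since the tubes of one color are disjoint,
it suffices to prove the third for the contribution of a single tube. That contribution is
$O(\epsilon_j^{1/2})$. So we may assume that $x=S_ty$ lies in the tube and that
$d=d(x,x')\le c\epsilon_j$, with $c$ small.

By Eq.~\eqref{flow}, $\dot f\ge\epsilon_j/16$ on $S_{s-t}x'$ for $|s|\le2h$, and
$|f(S_{-t}x')-f(y)|\le Cd$. This orbit segment therefore meets the level $f(y)$ exactly once,
at a point $y'=S_{-t'}x'$, and
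$$|t-t'|\le Cd/\epsilon_j,\qquad d(y,y')\le Cd .$$
The contribution at $x'$ is given by the same formula evaluated at $(t',y')$; it vanishes if
$|t'|\ge h$ or $a_{f,j}(y')=0$. The difference is at most
$C(\epsilon_j^{-1/2}d+d^{1/2})\le Cd^{1/2}$, as claimed.

The same argument shows that each tube's contribution to $\psi$ is continuous. It has size
$O(\epsilon_j^{\theta_0})$, and there are finitely many nonempty tubes for each $j$. So
$\psi$ is continuous.

\subsection*{5. Closing the equations}

Let $\Psi=(r,v,\psi_1,\dots,\psi_{3M^2})$, with one $\psi$ for each color. We claim that any
function $\mathcal R$ satisfying Eq.~\eqref{Rr} obeys
\begin{equation}
|\delta\mathcal R|\le C|\delta\Psi| .
\label{close}
\end{equation}
Let $\sigma=\sigma(x)\ge\sigma(x')$. If $\sigma=0$ there is nothing to prove. Otherwise take
a color in which $x$ lies in a core. By Eq.~\eqref{core}, $\theta(t)=\theta_0$ and
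$A\ge c\sigma^{\theta_0}$. If $A'=0$, then
$|\delta\psi|\ge c\sigma^{\theta_0}\ge c\sigma^{1/2}$, which suffices. If $A'>0$,
Eqs.~(\ref{holder},\ref{low}) give
\begin{equation}
|\delta\psi|\ge c\,\sigma^{\theta_0}\big(|t-t'|+d(y,y')^{Q\theta_0}\big).
\label{sep}
\end{equation}
On the other hand, compare both $x$ and $x'$ with $S_{t'}y$. By Eq.~\eqref{Rr},
$$|\delta\mathcal R|\le C\sigma^{1/2}|t-t'|+C\min\big(\sigma,d(y,y')\big)^{1/2}.$$
Since $\theta_0+Q\theta_0=1/2$, the last term is at most
$C\sigma^{\theta_0}d(y,y')^{Q\theta_0}$. This proves Eq.~\eqref{close}.

The same two cases show that $\Psi$ separates two distinct points unless both are equilibria.
Equilibria are constant inputs, and are separated by $(r,v)$ through Eq.~\eqref{U}. So $\Psi$
is a homeomorphism onto its image.

By Eqs.~(\ref{lip},\ref{speed}), $\dot r$ and $\dot v$ also satisfy Eq.~\eqref{Rr}. Hence
Eqs.~(\ref{G},\ref{close}) give $|\delta\dot\Psi|\le C\omega(|\delta\Psi|)$. Define
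$$F_i(X)=\min_{x\in\A}\big[\dot\Psi_i(x)+C\omega(|X-\Psi(x)|)\big],$$
truncated above at $\max_\A\dot\Psi_i$. Since $\omega$ is increasing and concave, $F$ has
modulus of continuity $C\omega$. It is bounded, and $F\circ\Psi=\dot\Psi$. Finally
$\int_0^1ds/\omega(s)=\infty$, so Osgood's criterion gives uniqueness of solutions in both
time directions. \hfill$\square$

\setcounter{equation}{0}
\renewcommand{\theequation}{D\arabic{equation}}
\section*{Appendix D: A smooth density with an infinite-dimensional attractor}

We prove Theorem~\ref{t4} by prescribing $D$ and solving for $\rho$. The use of zeros that
accumulate at a flat boundary point goes back to Pavlov's examples of non-selfadjoint
Schr\"odinger operators~\cite{Pav}.

\subsection*{1. The density}

With the principal root, let
$$B(s)=e^{2-2\zeta}\,\frac{\sin\zeta}{\sin1},\qquad\zeta=(1+1/s)^{1/4}.$$
This function is holomorphic off $[-1,0]$, and $B(\infty)=1$. Since $|\arg\zeta|\le\pi/4$,
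it satisfies $|B|\le Ce^{-|\zeta|/\sqrt2}$. It vanishes at $s_j=1/((j\pi)^4-1)>0$, $j\geq1$.

Put $\Omega=2\sqrt{\bar\eta}$ and $p_0=g/2-4i\Delta/g$, so that
$-p_0^2/4=\bar\eta+i\Delta$. For $p_1$ near $p_0$ and small $\epsilon>0$, prescribe
\begin{equation}
D(\lambda)=\frac{\lambda^2+\Omega^2}{(\lambda+p_1)(\lambda+\bar p_1)}\,
B\Big(\frac{\lambda-i\Omega}\epsilon\Big)B\Big(\frac{\lambda+i\Omega}\epsilon\Big).
\label{target}
\end{equation}
Its zeros in $\re\lambda>0$ are the points $\pm i\Omega+\epsilon s_j$. Cauchy's formula,
applied around the two poles and the two cuts, gives
$$D(\lambda)=1-\frac g2\int\Big[\frac{d\mu(p)}{\lambda+p}
+\frac{d\bar\mu(p)}{\lambda+\bar p}\Big].$$
Here $\mu$ is the sum of an atom at $p_1$ and a measure on the segment
$p=-i\Omega+\epsilon s$, $0<s<1$, where $|d\mu|\le C\epsilon^2\exp(-cs^{-1/4})\,ds$.

Writing $p_1=a_1-ia_2$, the total mass of $\mu$ is continuous in $p_1$ and equals
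$$\frac2g\,\frac{p_1^2+\Omega^2}{p_1-\bar p_1}+O(\epsilon)
=\frac2g\Big[a_1+i\,\frac{a_1^2-a_2^2+\Omega^2}{2a_2}\Big]+O(\epsilon).$$
The leading term equals one at $p_1=p_0$ and is a local diffeomorphism there. By Brouwer's
theorem we can choose $p_1=p_0+O(\epsilon)$ so that the mass is exactly one.

Put $I_*=g^2/4-(g/2)\re\int p\,d\mu=O(\epsilon)$, and let $m$ be the image of $\mu$ under
$z=-p^2/4-I_*$. The atom moves to $z_1=\bar\eta+i\Delta+O(\epsilon)$. On the image of the
segment, $\im z=\Omega\epsilon s/2$. Define
\begin{equation}
\rho(\eta)=\frac1\pi\im\int\frac{dm(z)}{\eta-z}
=\frac1\pi\im\Big[\frac1{\eta-z_1}+\int\frac{(z-z_1)\,dm(z)}{(\eta-z)(\eta-z_1)}\Big].
\label{rho}
\end{equation}
Only the segment contributes to the last integral, which is $O(\epsilon)/(1+\eta^2)$. Hence
$\rho=L_{\Delta,\bar\eta}(1+O(\epsilon))$ uniformly, and $\rho>0$. All negative powers of
$\im z$ are $|m|$-integrable, so $\rho$ is $C^\infty$. The residue theorem applied to
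Eq.~\eqref{rho} gives Eq.~\eqref{rep}, and in particular $\int\rho=1$. By construction $I_*$
is an asynchronous state, and its function~\eqref{D} is Eq.~\eqref{target}.

\subsection*{2. Unstable manifolds}

Take $\nu>0$ different from all $\epsilon s_j$. Let $\mathcal X$ be the space of real
continuous functions on $(-\infty,0]$ with finite norm $\sup e^{-\nu t}|u(t)|$. It is a
Banach algebra. On its complexification $(\partial_t+p)^{-1}$ has norm at most $1/\nu$
whenever $\re p>0$. So for small $u\in\mathcal X$ the equation
$$w=(\partial_t+p)^{-1}(w^2+u)$$
has a unique small solution, analytic in $u$ uniformly in $p$. The function $-p/2+w$ solves
the Riccati equation with input $I_*+u$ and lies in $\HH$ for very negative times. It
therefore equals $W[I_*+u]$.

Equation~\eqref{sc} becomes $u-g\re\int w\,d\mu=0$. The derivative of the left-hand side at
$u=0$ is $u\mapsto u-\mathcal K*u$, where the bounded kernel
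$\mathcal K(t)=g\re\int e^{-pt}d\mu$, $t\ge0$, has Laplace transform $1-D$. Since $D\ne0$ on
$\re\lambda=\nu$, Wiener's lemma inverts this operator on the corresponding weighted space on
the whole line. By extending, inverting and restricting, we obtain a bounded right inverse on
$\mathcal X$.

By the implicit function theorem, the small solutions $u$ form a manifold modeled on the null
space of the operator. That null space contains the real and imaginary parts of
$e^{(i\Omega+\epsilon s_j)t}$ whenever $\epsilon s_j>\nu$. Its dimension thus tends to
infinity as $\nu\to0$.

At $t=0$ each of these solutions is in an admissible state, so by Theorem~\ref{t1} it
continues to an element of $\A$. Restriction to $t\le0$ is injective on $\A$, by
Lemma~\ref{l2} and Gronwall's inequality. Since $\A$ is compact, the continuation is
continuous. Hence $\A$ contains balls of every dimension, and by invariance of domain it has
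no continuous injection into any $\R^n$. \hfill$\square$

\end{document}
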